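\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}

\title{\LARGE \bf Logarithmic-Cost Self-Calibration of an Unknown-Pose Range-Bearing Relay by Close Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vehicle that holds station cannot calibrate the yaw of an unknown-pose range-bearing relay, so calibration must be paid for in tracking error.
The existing spread certificate pays a cumulative squared displacement of order $\epsilon^{-2}$ for yaw accuracy $\epsilon$.
This paper asks for the least that any policy must pay.
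When the vehicle knows its position, may approach the relay arbitrarily closely, and sees the same bearing noise at every range, the answer is of order $\log(1/\epsilon)$.
For Gaussian bearing noise of standard deviation $\sigma$ and a relay at distance $D$, we bound the leading coefficient from above and below, and both bounds equal $D^2/(\log(1/\sigma)+c_*+O(\sigma^{1/5}))$ as $\sigma\to0$, with $c_*\approx-0.457$.
For axial Cauchy noise, with yaw taken modulo $\pi$ and accuracy required with probability tending to one, the coefficient is found exactly at every noise level.
The upper bounds come from a speed-limited policy that homes on the relay by a random walk in the hyperbolic disc, and whose asymptotic yaw variance is the best possible even for a relay of known position.
The lower bounds cover all adaptive policies and use no linearization.
Under Gaussian noise, a vehicle can therefore seek a hidden target in a bounded region for $K$ packets with cumulative squared error $O(\log K)$ and still calibrate the yaw efficiently.
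\end{abstract}

\section{Introduction}

A relay of unknown position and yaw can guide a vehicle to a hidden target, and two distinct vehicle positions suffice to identify the relay frame~\cite{ident}.
Once the vehicle has arrived, however, the two tasks conflict: tracking asks it to stay, and calibration asks it to move.
Bagla~\cite{super} shows that calibration can fail while tracking looks perfect, and supervises the loop with the trajectory spread $S_v=\sum_k|q_k-\bar q|^2$.
Yaw accuracy $\epsilon$ is certified when
\begin{equation}
S_v\ge\sigma_{\rm eff}^2/\epsilon^2,\qquad
\sigma_{\rm eff}=\max\{\sigma_r,r_{\max}\sigma\}, \label{eq:rule}
\end{equation}
where $\sigma_r$ and $\sigma$ are the range and bearing noise levels and $r_{\max}$ bounds the range.
Since $S_v\le\sum_k|q_k-p|^2$ for every point $p$, this certificate costs order $\epsilon^{-2}$ in cumulative tracking error.
This paper asks how much of that cost is necessary.

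Packets taken at the station cost nothing, and they place the relay on a circle around the vehicle.
Finding the yaw is the same as finding the relay on that circle.
A bearing taken at range $r$ does so with resolution about $r\sigma$, which improves as the vehicle closes in, while the cost per packet stays near $D^2$.
Calibration thus becomes a noisy search at a fixed price per query, and the problem is to find the best search rate.

The closest results on this sensing model are the rule \eqref{eq:rule}, its counterpart under odometry noise~\cite{anchor}, and the bound of~\cite[Prop.~1]{ident}, by which the yaw information is comparable to $S_v$ when ranges stay in a fixed interval away from zero.
None of them optimizes over policies.
It is known in active localization that bearings from ever closer viewpoints shrink uncertainty geometrically; Vander Hook, Tokekar, and Isler~\cite{hook} give a strategy whose time is within a constant factor of that of any strategy using an extended Kalman filter.
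Our homing law applies the posterior-matching principle of feedback communication~\cite{horstein,sf}.
It uses the M\"obius invariance of Cauchy laws~\cite{mccullagh} and the Poisson-kernel cocycle familiar from random matrix products~\cite{furstenberg}.
The lower bound begins as a capacity-per-unit-cost argument~\cite{verdu}.
For Gaussian noise, capacity turns out not to be the answer, because a vehicle chooses only a viewpoint and cannot choose a code.

Under the close-approach assumption stated in Section~\ref{sec:model}, the paper provides:
\begin{enumerate}
\item a memoryless homing law along which, for a relay on a known circle, the logarithm of the Poisson kernel is an exact sum of functions of the bearing errors;
\item a speed-limited policy with asymptotically efficient yaw estimates from $K$ packets and expected cost, hence also expected spread, $O(\log K)$;
\item a lower bound for all policies, which matches the leading coefficient exactly for axial Cauchy noise and matches the search rate to $O(\sigma^{1/5})$ for small Gaussian noise, where that rate lies about $0.183$ nats per packet below capacity;
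\item an extension to hidden-target seeking under Gaussian noise, with tracking cost of the optimal order $\log K$.
\end{enumerate}

\section{Measurement Model and Gauge Recap}
\label{sec:model}

Identify the plane with $\mathbb C$ and place the \emph{station}, where the vehicle starts and is asked to stay, at the origin.
The relay has unknown position $x=De^{i\xi}$ and yaw $\psi$.
Its pose is \emph{admissible} if $D$ lies in a known interval $[D_-,D_+]$ with $D_->0$.
At the known vehicle position $q_k$ the relay reports
\begin{equation}
\tilde r_k=|q_k-x|+W_k,\quad
\tilde\beta_k=\angle(q_k-x)-\psi+Z_k, \label{eq:model}
\end{equation}
with angles modulo $2\pi$ and $\angle0=0$.
It reports an unknown target $p$ in the same way.
All noises are independent, $W_k\sim\mathcal N(0,\sigma_r^2)$ with $\sigma_r>0$, and $Z_k$ has a known density $f$.
We assume that \eqref{eq:model} holds at every range, so the vehicle may come arbitrarily close to the relay.
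Section~\ref{sec:scope} shows why this is needed.

Throughout, $N$ is a standard normal variable and logarithms are natural.
Two bearing laws are treated:
\begin{itemize}
\item[(G)] $Z=\sigma N$ modulo $2\pi$, with $0<\sigma\le1$;
\item[(C)] $f(z)=\Lambda/[2\pi(\cos^2z+\Lambda^2\sin^2z)]$, with $\Lambda>1$.
\end{itemize}
Model (G) is the one behind the weighted least-squares estimator of~\cite{super}.
In the axial Cauchy model (C), $2Z$ is wrapped Cauchy and the sensor cannot tell front from back, so bearing and yaw errors are measured modulo $\pi$.
Write $\cJ=\int f'^2/f$.
In model (G), $\sigma^2\le1/\cJ\le\sinh(\sigma^2)$, by data processing and by Cauchy--Schwarz against $\sin Z$.

\begin{fact}[One-pose gauge~\cite{ident}]
\label{fact:gauge}
The law of a vehicle packet at the station depends only on $D$ and on
\begin{equation}
\beta_0=\xi+\pi-\psi. \label{eq:beta0}
\end{equation}
Rotating the relay frame and the target together about the station leaves this law, and the law of every target packet, unchanged.
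\end{fact}

A \emph{policy} fixes a finite horizon $K$, chooses each $q_k$ from earlier packets and independent randomization, and outputs $\hat\psi$.
Its cost is
\[
\cE=\sum_{k=1}^K|q_k|^2\ \ge\ S_v .
\]
It has speed $v$ if $|q_{k+1}-q_k|\le v$ for all $k$.
The symbol $\sup_D$ denotes the supremum over all yaws, all targets, and all relay positions with $|x|=D$.
A family of policies indexed by $\epsilon$ is \emph{accurate} if $\PP(|\hat\psi-\psi|>\epsilon)\to0$ as $\epsilon\to0$, uniformly over admissible poses and targets.

\section{Bearing-Driven Homing Theory}
\label{sec:homing}

Scale the circle $|x|=D$ to the unit circle and put $x_1=e^{i\xi}$.
For $|u|<1$ define
\[
M_u(z)=\frac{z-u}{1-\bar uz},\qquad
P(u,x_1)=\frac{1-|u|^2}{|x_1-u|^2}.
\]
Let $\beta=\angle(u-x_1)-\psi$ be the noiseless bearing at $u$.
Since $1-\bar ux_1=x_1\overline{(x_1-u)}$, equation \eqref{eq:beta0} gives
\begin{equation}
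M_u(x_1)=e^{i(2\angle(u-x_1)-\xi)}=e^{i(2\beta-2\beta_0+\xi)}. \label{eq:double}
\end{equation}
Up to a constant offset, the doubled bearing is therefore the direction in which the hyperbolic geodesic from the vehicle to the relay starts.
The homing law takes a step of fixed hyperbolic length in the measured direction.

\begin{lemma}[Exact homing identity]
\label{lem:walk}
Let $\lambda>1$, $\tau=(\lambda-1)/(\lambda+1)$, $u_0=0$, and
\begin{equation}
u_{j+1}=\frac{u_j+\tau\omega_j}{1+\tau\omega_j\bar u_j}, \label{eq:law}
\end{equation}
where $\omega_j=M_{u_j}(x_1)e^{2i\eta_j}$ for arbitrary real errors $\eta_j$.
Put $P_j=P(u_j,x_1)$ and
\[
g_\lambda(z)=\log\frac{\lambda}{\cos^2z+\lambda^2\sin^2z}.
\]
Then
\begin{gather}
\log P_j=\sum_{l<j}g_\lambda(\eta_l), \label{eq:sum}\\
P_j\le\frac{2}{|u_j-x_1|}\le2+\lambda\sum_{l<j}P_l. \label{eq:dist}
\end{gather}
\end{lemma}

\begin{proof}
Every disc automorphism $M$ satisfies $P(u,x_1)=P(M(u),M(x_1))|M'(x_1)|$.
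Take $M=M_{u_j}$, for which $M(u_{j+1})=\tau\omega_j$ and $|M'(x_1)|=P_j$.
Then
\[
\frac{P_{j+1}}{P_j}=\frac{1-\tau^2}{|1-\tau e^{2i\eta_j}|^2}=e^{g_\lambda(\eta_j)},
\]
which proves \eqref{eq:sum} because $P_0=1$.
The left inequality in \eqref{eq:dist} follows from $1-|u|^2\le2|u-x_1|$.

For the right inequality, map the disc to the right half-plane by $\zeta_j=(x_1+u_j)/(x_1-u_j)$.
Then $\zeta_0=1$, $\operatorname{Re}\zeta_j=P_j$, and $|\zeta_j+1|=2/|u_j-x_1|$.
Invariance of the pseudo-hyperbolic distance gives
\[
|\zeta_{j+1}-\zeta_j|=\tau|\zeta_{j+1}+\bar\zeta_j|
\le\tau\big(|\zeta_{j+1}-\zeta_j|+2P_j\big).
\]
Hence $|\zeta_{j+1}-\zeta_j|\le(\lambda-1)P_j$, and summing completes the proof.
\end{proof}

With $\eta_j=Z_j$, the sum \eqref{eq:sum} is a random walk with bounded independent increments.
Its largest drift is the \emph{homing rate}
\[
\Gamma_0=\max_{\lambda\ge1}\E g_\lambda(Z).
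\]
For Gaussian noise this rate involves the constant
\begin{equation}
c_*=\max_{b>0}\E\log\frac{b}{b^2+N^2}\approx-0.457. \label{eq:cstar}
\end{equation}
The maximizer $b_*\approx0.612$ solves $\E[b^2/(b^2+N^2)]=1/2$, and Jensen's inequality shows that $b_*<1$.

\begin{lemma}[Homing rate]
\label{lem:rate}
In both models $\Gamma_0$ is positive and is attained at some $\lambda>1$.
In model (G), $\Gamma_0\ge\log(1/\sigma)+c_*$.
In model (C),
\[
\Gamma_0=\int f\log(2\pi f)=\log\frac{(1+\Lambda)^2}{4\Lambda}.
\]
\end{lemma}

\begin{proof}
At $\lambda=1$ the drift is zero and has derivative $\E\cos2Z>0$.
It is at most $-\log\lambda-\E\log\sin^2Z$, which tends to $-\infty$.
This proves the first claim.

In model (G), take $\lambda=1/(b_*\sigma)$ and use $\cos^2z+\lambda^2\sin^2z\le1+\lambda^2z^2$.

In model (C), each $e^{g_\lambda}/2\pi$ is a probability density and $g_\Lambda=\log(2\pi f)$, so $\lambda=\Lambda$ is optimal by Gibbs' inequality.
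For the corresponding $\tau$, the law of $e^{2iZ}$ is harmonic measure seen from $\tau$.
Thus $\E\log|1-\tau e^{2iZ}|=\log(1-\tau^2)$ and $\Gamma_0=-\log(1-\tau^2)$.
\end{proof}

\section{Calibration by a Single Excursion}
\label{sec:policy}

By \eqref{eq:double}, the law \eqref{eq:law} needs $D$ accurately but $\beta_0$ and $\xi$ only roughly.
Algorithm~\ref{alg:main} obtains $D$ and $\beta_0$ at the station, obtains a rough $\xi$ from ranges, and then visits the relay once.
Fix a speed $v>0$, let $\lambda$ attain $\Gamma_0$, and put
\begin{gather*}
L=\tfrac12\log K,\qquad n=\lfloor(L-L^{4/5})/\Gamma_0\rfloor,\\
s_0=e^{-L+2L^{4/5}},\qquad s_1=e^{-L}/L.
\end{gather*}
The vehicle travels between viewpoints along straight segments at speed $v$.
Packets received in transit are charged to $\cE$ and discarded.
In this section $K$ is large, and $c,C>0$ depend only on the noise laws, $v$, and $D_\pm$.

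The \emph{mean bearing} of $m$ packets at one viewpoint is $\angle\sum e^{i\tilde\beta_k}$ in model (G) and $\frac12\angle\sum e^{2i\tilde\beta_k}$ in model (C).
Hoeffding's inequality, applied to real and imaginary parts, gives
\begin{equation}
\PP(\text{mean bearing errs by at least }y)\le4e^{-cmy^2}. \label{eq:tail}
\end{equation}
In model (G) one may take $c=c_0/\sigma^2$ with $c_0$ absolute.
Indeed, $m^{-1}\sum e^{i\sigma N_k}$ has mean $e^{-\sigma^2/2}\ge e^{-1/2}$ and is $\sigma/\sqrt m$-Lipschitz in $(N_k)$, so Gaussian concentration applies.

The algorithm calls three routines, which use the station estimates $\hat D$ and $\check\beta_0$ from its first line.

\textsc{Survey}$(m)$ averages $m$ ranges at each of the points $v$ and $iv$.
It inserts the averages and $\hat D$ into
\[
2vx=(D^2+v^2-|x-v|^2)+i(D^2+v^2-|x-iv|^2).
\]
It returns the angle $\check\xi$ of the result and $\check\psi=\check\xi+\pi-\check\beta_0$.

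\textsc{Shrink}$(s,m)$ repeats the following round while $s>s_1$.
Take $m$ packets at each of $\hat x+2s$ and $\hat x+2is$, and add $\check\psi$ to the two mean bearings.
This estimates, modulo $\pi$, the directions of the lines from the two viewpoints to the relay.
Replace $\hat x$ by a point of the disc $|z-\hat x|\le s$ that minimizes the larger of the two direction mismatches, and halve $s$.

\textsc{Check}, used only in model (G), takes $\lceil A\sigma^2L\rceil$ packets at each of $\hat x+2s_1$ and $\hat x+2is_1$.
It passes if the two mean bearings differ by at least $\theta_0/2$.
Here $\theta_0>0$ is the least angle that the segment $[2,2i]$ subtends at a point of the closed unit disc, and $A=256/(c_0\theta_0^2)$ is an absolute constant.

\begin{algorithm}[t]
\caption{Hold, home, and return}
\label{alg:main}
\begin{algorithmic}[1]
\State hold station for $K_1=K-\lceil L^4\rceil$ packets; let $\hat D$ be the mean range clipped to $[D_-,D_+]$, and $\check\beta_0$ the mean bearing
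\State $\hat\beta_0\gets\check\beta_0-(K_1\cJ)^{-1}\sum_{k\le K_1}(f'/f)(\tilde\beta_k-\check\beta_0)$
\State \textsc{Survey}$(\lceil L^{3/4}\rceil)$; $u_0\gets0$
\For{$j=0,\dots,n-1$}
\State read one bearing $\tilde\beta$ at $\hat Du_j$
\State apply \eqref{eq:law} with $\omega_j=e^{i(2\tilde\beta-2\check\beta_0+\check\xi)}$
\EndFor
\State $\hat x\gets\hat Du_n$; \textsc{Shrink}$(s_0,\lceil L^{1/10}\rceil)$
\If{\textsc{Check} is enabled and fails}
\State \textsc{Survey}$(\lceil L^2\rceil)$; $\hat x\gets0$; \textsc{Shrink}$(D_+,\lceil L^2\rceil)$
\EndIf
\State return to the station and wait until packet $K$
\State output $\hat x$ and $\hat\psi=\angle\hat x+\pi-\hat\beta_0$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Efficient calibration at logarithmic cost]
\label{prop:upper}
For every speed $v>0$, the following hold as $K\to\infty$, uniformly over admissible poses.

(a) In either model, Algorithm~\ref{alg:main} without \textsc{Check} satisfies $\sqrt K|\hat x-x|\to0$ in probability,
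$\sqrt K(\hat\psi-\psi)\Rightarrow\mathcal N(0,1/\cJ)$, and
\[
\E\cE\le\frac{D^2}{2\Gamma_0}\log K+O(\log^{9/10}K).
\]

(b) In model (G), enabling \textsc{Check} also gives $K\E|\hat\psi-\psi|^2\to1/\cJ$, and adds $A\sigma^2D^2\log K$ to the cost bound.
\end{proposition}

\begin{proof}
Whatever the data, all viewpoints lie in a disc of radius $C$.
Each move therefore takes $O(1)$ packets, and the whole excursion has length and cost $O(L^3)$.
In particular it fits in the reserved time.
Call an event \emph{likely} if its complement has probability at most $Ce^{-cL^{1/10}}$.

\emph{Station and survey.}
Except with probability $Ce^{-cL^2}$,
\begin{equation}
|\hat D-D|\le Le^{-L},\qquad|\check\beta_0-\beta_0|\le Le^{-L}. \label{eq:station}
\end{equation}
The output $\check\xi$ of \textsc{Survey} is a locally Lipschitz function of its three range estimates.
Given \eqref{eq:station}, it follows that
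\begin{equation}
\PP(|\check\xi-\xi|>y)\le Ce^{-cmy^2},\qquad L^{-1}\le y\le1. \label{eq:survey}
\end{equation}
Thus $|\check\xi-\xi|\le L^{-1/4}$ is likely after the first survey.

\emph{Homing.}
The homing packets are taken at times determined by the past, so their noises, relabeled $Z_0,\dots,Z_{n-1}$, are independent with density $f$.
By Hoeffding's inequality it is likely that
\[
\max_{j\le n}\Big|\sum_{l<j}g_\lambda(Z_l)-j\Gamma_0\Big|\le L^{3/4}.
\]
Work on the intersection of the likely events so far.
By \eqref{eq:double}, Lemma~\ref{lem:walk} applies with $\eta_j=Z_j+e_j$, where, modulo $\pi$,
\begin{align*}
e_j={}&\big[\angle(u_j-x/\hat D)-\angle(u_j-x_1)\big]\\
&+(\beta_0-\check\beta_0)+(\check\xi-\xi)/2 .
\end{align*}
We show by induction that $|e_j|\le L^{-1/4}$ for $j<n$.
If this holds before step $j$, then \eqref{eq:sum} and the Lipschitz continuity of $g_\lambda$ give
\begin{equation}
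|\log P_l-l\Gamma_0|\le C_1L^{3/4},\qquad l\le j, \label{eq:tube}
\end{equation}
with $C_1$ independent of $j$.
The right side of \eqref{eq:dist} then gives $|u_j-x_1|\ge e^{-L+L^{4/5}/2}$.
Since $|x/\hat D-x_1|\le CLe^{-L}$, the bracket in $e_j$ is $O(Le^{-L^{4/5}/2})$.
The other two terms total at most $Le^{-L}+L^{-1/4}/2$, which closes the induction.

Hence \eqref{eq:tube} holds up to $l=n$, and the left side of \eqref{eq:dist} gives
\[
|u_j-x_1|\le2e^{-j\Gamma_0+C_1L^{3/4}},\qquad j\le n.
\]
It follows that $|\hat Du_n-x|\le s_0$, and that only $O(L^{3/4})$ homing moves are longer than $v$.

\emph{Shrinking.}
The closed unit disc misses the line through $2$ and $2i$.
A point of the disc is therefore determined by its two directions, modulo $\pi$, from these viewpoints.
By compactness there is an absolute $\theta_1\in(0,1)$ such that two points of the disc whose directions agree to within $2\theta_1$ are at most $1/2$ apart.

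Suppose that $|\hat x-x|\le s$ and $|\check\psi-\psi|\le\theta_1/2$ before a round.
By \eqref{eq:tail}, except with probability $8e^{-cm}$, the true $x$ has mismatch at most $\theta_1$.
The minimizer then has mismatch at most $\theta_1$ as well, and so lies within $s/2$ of $x$.
The first call to \textsc{Shrink} has $O(L^{4/5})$ rounds.
It uses $O(L^{9/10})$ packets, and it is likely to end with $|\hat x-x|\le s_1$.

\emph{Part (a).}
On the likely events, the $n$ homing packets cost at most $n\hat D^2\le D^2L/\Gamma_0+o(1)$, and all other packets cost $O(L^{9/10})$.
The complementary event contributes $o(1)$ to $\E\cE$.
This proves the cost bound.

The function $h=f'/f$ is smooth, $\E h'(Z)=-\cJ$, and \eqref{eq:tail} gives $\|\check\beta_0-\beta_0\|_4=O(K^{-1/2})$.
Taylor expansion over the station packets yields
\begin{equation}
\hat\beta_0-\beta_0=-\frac1{K_1\cJ}\sum_{k\le K_1}h(Z_k)+R, \label{eq:onestep}
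\end{equation}
with $\|R\|_2=O(1/K)$.
Now $\hat\psi-\psi=(\angle\hat x-\xi)-(\hat\beta_0-\beta_0)$ and $s_1=o(K^{-1/2})$, so the central limit theorem finishes (a).

\emph{Part (b).}
If $|\hat x-x|\le s_1$, the two true bearings in \textsc{Check} differ by at least $\theta_0$.
If $|\hat x-x|\ge Bs_1$, for a large absolute $B$, they differ by at most $\theta_0/4$.
In either case a wrong decision needs a mean-bearing error of at least $\theta_0/8$.
By \eqref{eq:tail} and the choice of $A$, this has probability at most $8K^{-2}$.

It is thus likely that the fallback is not run, and it contributes $o(1)$ to $\E\cE$.
By \eqref{eq:station}, \eqref{eq:survey}, and the analysis of \textsc{Shrink}, the probability that it is run and ends with $|\hat x-x|>s_1$ is at most $CLe^{-cL^2}$.
The final estimate therefore satisfies $|\hat x-x|\le Bs_1$ except with probability $O(K^{-2})$.
Hence $\E|\angle\hat x-\xi|^2=o(1/K)$, and \eqref{eq:onestep} gives the mean-square limit.
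The packets of \textsc{Check} have expected cost $2A\sigma^2D^2L+O(1)$.
\end{proof}

The variance $1/\cJ$ cannot be improved.
Even if $x$ is revealed, the vehicle bearings are only $K$ independent samples from a translate of $f$, and an unknown target adds no information on $\psi$.
The van Trees inequality~\cite{gill} then bounds the worst-case mean-square error below by $(1-o(1))/(K\cJ)$.
To certify an accuracy of this order, \eqref{eq:rule} requires a spread proportional to $K$.

\section{A Lower Bound for All Policies}
\label{sec:lower}

The converse reduces calibration to a \emph{line search}.
In this problem $t\in\mathbb R$ is unknown, and a query $w\in\mathbb C$ returns $\angle(t-w)+Z$.
In model (G), with $w=a\pm ib$ and $b\ge0$, the response can be generated from the real variable
\begin{equation}
Y=\arctan\frac{t-a}{b}+\sigma N, \label{eq:query}
\end{equation}
where the arctangent is $\pm\pi/2$ if $b=0$.
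We may therefore give the searcher $Y$ itself.

\begin{fact}[McKellips' bound~{\cite{mckellips}, \cite[Eq.~(12)]{tkb}}]
\label{fact:cap}
If $|X|\le a$ and $N$ is independent of $X$, the mutual information satisfies
$I(X;X+\sigma N)\le\log(1+2a/(\sigma\sqrt{2\pi e}))$.
\end{fact}

For small $\sigma$, approaching this bound requires a nearly uniform arctangent, and hence a nearly Cauchy posterior for $t$.
A very informative query, however, leaves a nearly Gaussian posterior.
We turn this mismatch into a bound by means of a potential.

\subsection{A Posterior Potential}

In this subsection constants are absolute, $\sigma$ is below a small absolute constant $\sigma_0$, and $\kappa=\sigma^{1/5}$.
For a probability density $\mu$ of bounded variation on $\mathbb R$, let $T(\mu)$ be its total variation as a function, so that $\mu\le T(\mu)/2$.
Define
\begin{gather*}
\rho_{a,b}(t)=\frac{b}{b^2+(t-a)^2},\\
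U(\mu)=\sup_{a\in\mathbb R,\,b>0}\int\log\big(\rho_{a,b}+\kappa T(\mu)\big)\mu\,dt.
\end{gather*}
Translating $t$ leaves $U$ unchanged, and dilating $t$ by a factor $s$ lowers it by $\log s$.

\begin{lemma}[Potential bounds]
\label{lem:potential}
For every such density,
\begin{equation}
\log(\kappa T(\mu))\le U(\mu)\le\log(2T(\mu)). \label{eq:crude}
\end{equation}
If $\gamma$ is a Gaussian density of variance $s^2$ and $d=\int(\mu-\gamma)_+$, then
\begin{equation}
U(\mu)\le\log\frac1s+c_*+C\kappa sT(\mu)+\sqrt{2d/\kappa}. \label{eq:fine}
\end{equation}
\end{lemma}

\begin{proof}
Write $\rho=\rho_{a,b}$ and $T=T(\mu)$.
Since $\int\rho=\pi$, we have $\int\rho\mu\le\pi T/2$.
Jensen's inequality gives the upper bound in \eqref{eq:crude}, and the lower bound is immediate.

For \eqref{eq:fine}, rescale so that $\gamma$ is standard and put $z=\kappa T$.
The function $F=\log(1+\rho/z)$ satisfies $0\le F\le\sqrt{\rho/z}$.
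By Cauchy--Schwarz,
\[
\int F(\mu-\gamma)\le\int F(\mu-\gamma)_+\le\Big(\frac dz\int\rho\mu\Big)^{1/2}\le\sqrt{\frac{2d}\kappa}.
\]
It remains to show that $\E\log(\rho(N)+z)\le c_*+Cz$ for all $a,b,z$.

As $(a,b)$ leaves compact subsets of $\mathbb R\times(0,\infty)$, $\rho(N)$ tends to zero in probability and has bounded mean.
So, with $k=e^{c_*/2}$, we have $\E\sqrt{\rho(N)}\le k/2$ outside some compact set.
There Jensen's inequality and $2\log(\frac12+y)\le y^2$ give
\[
\E\log(\rho(N)+z)\le2\log(k/2+\sqrt z)\le c_*+z/k^2.
\]
On the compact set, use $\log(\rho+z)\le\log\rho+z/\rho$.
Here $\E[1/\rho(N)]=(1+a^2+b^2)/b$ is bounded.
Also $\E\log\rho(N)\le c_*$, because $|N-a|$ is stochastically at least $|N|$.
\end{proof}

\begin{lemma}[Gain from one query]
\label{lem:step}
Let $t$ have a density $\mu$ of bounded variation, and let $\mu_Y$ be its posterior density after any query \eqref{eq:query}.
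Then
\[
\E U(\mu_Y)\le U(\mu)+\log\frac1\sigma+c_*+C_0\sigma^{1/5}.
\]
\end{lemma}

\begin{proof}
Translate and rescale so that $a=0$ and $T(\mu)=1$, and write $T_y=T(\mu_y)$.
If $b=0$, the likelihood is a step function of $t$.
Its jump has absolute integral at most $2$ over $y$, and $\mu\le1/2$, so $\E T_Y\le2$.
Then $\E U(\mu_Y)\le\log4$ and $U(\mu)\ge\log\kappa$ by \eqref{eq:crude}, which suffices for small $\sigma$.

Now let $b>0$, $\phi=\arctan(t/b)$, and $\rho=\rho_{0,b}(t)$.
Then $\rho=d\phi/dt=\cos^2\phi/b$ and $Y=\phi+\sigma N$.
If $\varphi_\sigma$ and $f_Y$ are the densities of $\sigma N$ and $Y$, then $\mu_y=\mu\,\varphi_\sigma(y-\phi)/f_Y(y)$.
Its distributional derivative is
\begin{equation}
\mu_y'=\nu_y+\frac{N\rho}{\sigma}\mu_y,\qquad
\nu_y=\frac{\varphi_\sigma(y-\phi)}{f_Y(y)}\mu', \label{eq:deriv}
\end{equation}
with $N=(y-\phi)/\sigma$.
By Fubini, the total mass $\|\nu_y\|$ of $|\nu_y|$ satisfies $\E\|\nu_Y\|=1$.
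Hence
\begin{equation}
\sigma T_Y\le\sigma\|\nu_Y\|+\E\big[\rho|N|\,\big|\,Y\big],\qquad \E[\sigma T_Y]\le2. \label{eq:TY}
\end{equation}

Put $\theta=\max\{\kappa^2,\kappa\sqrt b\}$ and define the events
\[
\mathcal G=\{|Y|<\tfrac\pi2,\ \cos Y\ge\theta\},\quad
\mathcal A=\{\kappa^3|N|\le\tfrac12\}.
\]
The probability of $\mathcal A^c$ is at most $2e^{-\kappa^{-6}/8}$.
On $\mathcal G$, let $\hat\rho=\cos^2Y/b\ge\kappa^2$ and $s=\sigma/\hat\rho\le\kappa^3$.
Let $d$ be the total-variation distance between $\mu_Y$ and $\mathcal N(b\tan Y,s^2)$.
On $\mathcal G$, every $\tilde\phi$ between $\phi$ and $Y$ satisfies
\begin{equation}
\big|\cos\tilde\phi/\cos Y-1\big|\le\kappa^3|N|. \label{eq:cos}
\end{equation}
We claim that
\begin{equation}
\begin{gathered}
\E[sT_Y;\mathcal G]\le C,\qquad \E[\sigma T_Y;\mathcal G^c]\le C\kappa^2,\\
\E[d;\mathcal G]\le C\kappa^3.
\end{gathered}\label{eq:three}
\end{equation}

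The first bound follows from \eqref{eq:TY}, since $\rho/\hat\rho\le(1+\kappa^3|N|)^2$ on $\mathcal G$.

For the second, note that $\mathcal A\cap\mathcal G^c$ forces $\cos\phi<2\theta$, because $|Y-\phi|\le\theta/2$ on $\mathcal A$.
Where $\cos\phi<2\kappa\sqrt b$ we have $\rho<4\kappa^2$.
The region $\cos\phi<2\kappa^2$ contributes $\int\rho\mu\,dt\le\frac12\int d\phi\le\pi\kappa^2$ to $\E\rho$.
Since $N$ is independent of $t$,
\[
\E[\rho|N|;\mathcal G^c]\le(4+\pi)\kappa^2+\tfrac\pi2\E[|N|;\mathcal A^c]\le C\kappa^2,
\]
and \eqref{eq:TY} gives the bound.

For the third we use Stein's method~\cite{stein}.
For a Borel set $E$, the function
\[
H(z)=e^{z^2/2}\int_{-\infty}^z\big(\mathbf 1_E(w)-\PP(N\in E)\big)e^{-w^2/2}dw
\]
solves $H'-zH=\mathbf 1_E-\PP(N\in E)$ almost everywhere.
The Mills ratio bound gives $|H(z)|\le3/(1+|z|)$.
Put $V=(t-b\tan Y)/s$.
Integration by parts with \eqref{eq:deriv} gives
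\begin{align*}
\E[H'(V)-VH(V)\mid Y]={}&-s\textstyle\int H(V)\,d\nu_Y\\
&-\E[H(V)(N\rho/\hat\rho+V)\mid Y].
\end{align*}
Taking the supremum over $E$,
\[
d\le3s\|\nu_Y\|+3\,\E\Big[\frac{|N\rho/\hat\rho+V|}{1+|V|}\,\Big|\,Y\Big].
\]
By the mean value theorem, $V=-N\cos^2Y/\cos^2\tilde\phi$ for some $\tilde\phi$ between $\phi$ and $Y$.
By \eqref{eq:cos}, the fraction is thus at most $C\kappa^3N^2$ on $\mathcal A$, and at most $1+|N|(1+\kappa^3|N|)^2$ on $\mathcal A^c$.
Taking expectations completes \eqref{eq:three}.

Write $\Gamma_1=\log(1/\sigma)+c_*$.
On $\mathcal A\cap\mathcal G$, \eqref{eq:fine} and \eqref{eq:cos} give
\[
U(\mu_Y)\le\Gamma_1+\log\rho+C\kappa^3|N|+C\kappa sT_Y+\sqrt{2d/\kappa}.
\]
By \eqref{eq:three}, the last three terms contribute $O(\kappa)$ to the expectation.
Elsewhere, \eqref{eq:crude} gives
\[
U(\mu_Y)\le\Gamma_1+\log\kappa+\log^+X,\quad X=2e^{-c_*}\sigma T_Y/\kappa.
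\]
Since $\log^+X\le\min\{X,\sqrt X\}$, the last term contributes at most
$\E[X;\mathcal G^c]+(\E X\,\PP(\mathcal A^c))^{1/2}=O(\kappa)$.
Finally, $\log\rho$ and $\log\kappa$ are both at most $\log(\rho+\kappa)$, whose mean is at most $U(\mu)$.
\end{proof}

\subsection{From Line Search to Calibration}

In model (C) put $\bar\Gamma=\Gamma_0$.
In model (G) let $\bar\Gamma$ be the smaller of
\begin{equation}
\log\Big(1+\frac{\pi}{\sigma\sqrt{2\pi e}}\Big)
\quad\text{and}\quad
\log\frac1\sigma+c_*+C_0\sigma^{1/5}, \label{eq:gbar}
\end{equation}
where the second expression is used only if $\sigma<\sigma_0$.

\begin{lemma}[Query count]
\label{lem:line}
Let $t$ be uniform on $[-\delta,\delta]$, and let $2\epsilon<\delta$ and $\alpha<1/2$.
Suppose that a randomized line search makes a bounded random number $n$ of queries and outputs an interval of length $2\epsilon$ containing $t$ with probability at least $1-\alpha$.
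Then
\[
\bar\Gamma\,\E n\ge(1-2\alpha)\log(\delta/\epsilon)-C,
\]
where $C$ depends only on the bearing law.
\end{lemma}

\begin{proof}
An interval chosen independently of $t$ would succeed with probability at most $\epsilon/\delta$.
By data processing, the mutual information between $t$ and the record is at least $(1-\alpha)\log(\delta/\epsilon)-\log2$.
Given the past, one query supplies at most $\int f\log(2\pi f)=\Gamma_0$ in model (C).
In model (G) it supplies at most the first expression in \eqref{eq:gbar}, by Fact~\ref{fact:cap}.
The chain rule proves the claim for these two rates.

For the second expression, let $\mu_j$ be the posterior after $j$ queries.
Summing Lemma~\ref{lem:step} up to the bounded stopping time $n$ gives $\E U(\mu_n)-U(\mu_0)\le\bar\Gamma\,\E n$.
We have $T(\mu_0)=1/\delta$, and $T(\mu_n)\ge1/\delta$ because $\mu_n$ is supported in $[-\delta,\delta]$.
If $T(\mu_n)<1/(2\epsilon)$, every interval of length $2\epsilon$ has posterior mass below $1/2$, so this event has probability at most $2\alpha$.
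By \eqref{eq:crude},
\[
\E U(\mu_n)-U(\mu_0)\ge(1-2\alpha)\log\frac{\delta}{2\epsilon}+\log\frac\kappa2. \qedhere
\]
\end{proof}

\begin{proposition}[Necessary cost]
\label{prop:lower}
In either model, every accurate family of policies, with any horizons and no speed limit, satisfies
\[
\liminf_{\epsilon\to0}\frac{\sup_D\E\cE}{\log(1/\epsilon)}\ge\frac{D^2}{\bar\Gamma}
\]
for each $D\in[D_-,D_+]$.
\end{proposition}

\begin{proof}
Put $L=\log(1/\epsilon)$ and $\delta=L^{-3}$.
It suffices to consider a sequence of $\epsilon$ along which $\sup_D\E\cE=O(L)$.
Draw $t$ uniformly from $[-\delta,\delta]$, and set $\xi=2\arctan t$, $x=De^{i\xi}$, $\psi=\xi+\pi$, and $p=0$.
By Fact~\ref{fact:gauge}, the target packets are independent of $t$.
At $q=Du$, the noiseless range and bearing are the modulus and angle of $D(1-ue^{-i\xi})$.

Stop the policy just before its cost would exceed $L^2$.
By Markov's inequality, its failure probability still tends to zero.
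Fix $\chi\in(0,1)$, call a packet \emph{near} if $|u-1|\le\chi$, and let $n$ count the near packets.
Then
\begin{equation}
(1-\chi)^2D^2n\le\cE\le L^2. \label{eq:count}
\end{equation}

Run the same stopped policy in a second experiment with two changes.
All ranges, and the bearings of packets that are not near, are generated as though $\xi=0$.
The bearing of each near packet is increased by $\xi/2$.

Each noiseless reading changes by at most $C|q|\delta$, where $C$ may depend on $\chi$ and $D$.
For ranges this follows from $|ue^{-i\xi}-u|\le|u||\xi|$, and for near bearings from $|u|\ge1-\chi$.
For the other bearings, use
\[
\frac{1-ue^{-i\xi}}{1-u}=1+\frac{u(1-e^{-i\xi})}{1-u}
\]
and $|u/(1-u)|\le\min\{|u|/\chi,\,1+1/\chi\}$.

Both noise laws have log-densities with bounded second derivative, so each packet contributes at most $C|q|^2\delta^2$ to the relative entropy between the experiments.
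The total is at most $CL^2\delta^2=CL^{-4}$.
By Pinsker's inequality, the joint laws of $t$ and the record differ by $O(L^{-2})$ in total variation.
The failure probability therefore tends to zero in the second experiment as well, and by \eqref{eq:count} the two values of $\E n$ differ by $O(1)$.

In the second experiment only near bearings carry information on $t$.
With $w=i(1-u)/(1+u)$,
\[
e^{i\xi/2}(1-ue^{-i\xi})=\frac{i(1+u)(t-w)}{\sqrt{1+t^2}}.
\]
A near bearing thus equals $\angle(t-w)+Z$ plus a known constant, and all other readings can be simulated without knowing $t$.
The policy is then a randomized line search with $n$ queries.
A yaw estimate with error at most $\epsilon$, even modulo $\pi$, confines $t\in[-\delta,\delta]$ to an interval of length $2\epsilon$.
Lemma~\ref{lem:line} gives $\E n\ge(1-o(1))L/\bar\Gamma$.
Apply \eqref{eq:count} in the original experiment and let $\chi\to0$.
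\end{proof}

\section{The Price of Calibration and Target Seeking}
\label{sec:price}

The rule \eqref{eq:rule} aims at a root-mean-square error (RMSE).
Accordingly, let $\mathcal P_D(\epsilon)$ be the infimum of $\sup_D\E\cE$ over policies whose yaw RMSE is at most $\epsilon$ for every admissible pose and target.

\begin{corollary}[Price of calibration]
\label{cor:price}
Fix $D\in[D_-,D_+]$ and any speed limit $v\in(0,\infty]$.

(a) In model (G), every limit point of $\mathcal P_D(\epsilon)/\log(1/\epsilon)$ as $\epsilon\to0$ lies in
\[
\big[\,D^2/\bar\Gamma,\ \ D^2(1/\Gamma_0+2A\sigma^2)\,\big].
\]
As $\sigma\to0$, both endpoints equal
\[
\frac{D^2}{\log(1/\sigma)+c_*+O(\sigma^{1/5})},
\]
with an absolute implied constant.

(b) In model (C), the least value of $\limsup_{\epsilon\to0}\sup_D\E\cE/\log(1/\epsilon)$ over accurate families is exactly
\[
D^2\Big/\log\frac{(1+\Lambda)^2}{4\Lambda}.
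\]
\end{corollary}

\begin{proof}
For the upper bound in (a), use Proposition~\ref{prop:upper}(b) with $K=\lceil2/(\cJ\epsilon^2)\rceil$.
For the lower bound, RMSE at most $\epsilon$ implies error at most $\epsilon\log(1/\epsilon)$ with probability tending to one, so Proposition~\ref{prop:lower} applies at that accuracy.
The expansion follows from \eqref{eq:gbar} and Lemma~\ref{lem:rate}, since $\sigma^2\log^2(1/\sigma)=O(\sigma^{1/5})$.
For (b), combine Proposition~\ref{prop:lower} with Proposition~\ref{prop:upper}(a) at $K=\lceil\epsilon^{-2}\log(1/\epsilon)\rceil$.
\end{proof}

Neither the range noise nor the speed limit enters these coefficients.

\begin{remark}[Gap to capacity]
By Fact~\ref{fact:cap} and a uniform input, the Gaussian bearing channel with inputs in a half-circle has capacity $\log(\pi/(\sigma\sqrt{2\pi e}))+o(1)$.
As $\sigma\to0$, the best calibration rate falls short of this by
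\[
\log\frac{\pi}{\sqrt{2\pi e}}-c_*\approx0.183\ \text{nats per packet}.
\]
By \eqref{eq:cstar}, this number is the least relative entropy of a Gaussian law with respect to a Cauchy law.
\end{remark}

So far the station has been a known point.
In~\cite{super} the vehicle should stay at the hidden target itself.
Finding that target costs another logarithm, as in adaptive stochastic approximation~\cite{lai}.

\begin{corollary}[Hidden-target seeking]
\label{cor:seek}
In model (G), let the initial position and the unknown target $p$ lie in a known disc $\mathcal D$.
Suppose that $D_+\ge3D_-$ and $2D_-\le|x-p|\le D_+-D_-$.
For every $v>0$ there are policies of speed $v$ and horizon $K$ such that, uniformly over these configurations,
\[
K\E|\hat\psi-\psi|^2\to\frac1\cJ,\quad
\E\sum_{k\le K}|q_k-p|^2=O(\log K).
\]
No policies with worst-case yaw RMSE $O(K^{-1/2})$ have worst-case expected tracking cost $o(\log K)$.
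\end{corollary}

\begin{proof}
For a vehicle or target packet, $e^{\sigma^2/2}\tilde re^{i\tilde\beta}$ is an unbiased estimate of the relay-local vector, with bounded moments.
Let $p_1$ be the initial position and run rounds $j=1,\dots,J$, where $2^J\le K/\log K<2^{J+1}$.

In round $j$, first average $m_0$ fresh packets at each of two fixed distinct points and form the two-view yaw estimate $\psi_j$ of~\cite{ident}.
This is the angle of the global displacement minus that of the estimated local displacement.
A large constant $m_0$ gives $\|e^{i\psi_j}-e^{i\psi}\|_4\le1/2$.
Then hold at $p_j$ for $2^j$ packets, and let $\Delta_j$ be the average estimated target vector minus the average estimated vehicle vector.
It estimates $e^{-i\psi}(p-p_j)$ with $L^4$ error $O(2^{-j/2})$.
Let $p_{j+1}$ be the projection of $p_j+e^{i\psi_j}\Delta_j$ onto $\mathcal D$.
Since $\psi_j$ is independent of $p_j$,
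\[
\|p_{j+1}-p\|_4\le\tfrac12\|p_j-p\|_4+C2^{-j/2}.
\]
Hence $\|p_j-p\|_4=O(2^{-j/2})$, and each round has expected tracking cost $O(1)$, travel included.

For the remaining $K-o(K)$ packets, run Algorithm~\ref{alg:main} with \textsc{Check}, using $p_{J+1}$ as the station.
The pose is admissible unless $|p_{J+1}-p|>D_-$.
That event has probability $O(K^{-2}\log^2K)$, and the excursion cost is $O(\log^3K)$ even then.
Proposition~\ref{prop:upper}(b) gives the yaw limit.
The remaining tracking cost is at most $2\E\cE+2K\E|p_{J+1}-p|^2=O(\log K)$.

The proof of Proposition~\ref{prop:lower} places the target at the station, so it gives the last claim with $\epsilon=K^{-1/2}\log K$.
\end{proof}

\section{Numerical Values and Scope}
\label{sec:scope}

\begin{table}[t]
\centering
\caption{Explicit rate bounds in model (G), in nats per packet.}
\label{tab:rates}
\begin{tabular}{c c c}
\hline
$\sigma$ (rad) & $\log(1/\sigma)+c_*$ & First bound in \eqref{eq:gbar}\\
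\hline
0.1 & 1.85 & 2.15\\
0.02 & 3.46 & 3.66\\
0.004 & 5.06 & 5.25\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:rates} evaluates the closed forms; no simulations are reported.
At the bearing noise $\sigma=0.004$ used in~\cite{super}, the upper and lower cost coefficients for accurate families differ by less than $4\%$.
At that noise level the ideal homing law reduces the distance to the relay by a long-run factor of about $158$ per packet.
The auxiliary stages of Algorithm~\ref{alg:main} were sized for the proof, and no claim is made about short horizons.

Close approach is essential.
Suppose that, in model (G), the vehicle stays at least $r_0$ away from a fixed arc of the circle $|x|=D$.
As the relay frame rotates along that arc, the local vehicle vector moves at speed $|q_k|$.
Each packet then has Fisher information at most $|q_k|^2/\min\{\sigma_r^2,r_0^2\sigma^2\}$, as in~\cite[Prop.~1]{ident}.
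By the van Trees inequality, RMSE $\epsilon$ requires
\[
\sup\nolimits_D\E\cE\ge\min\{\sigma_r^2,r_0^2\sigma^2\}\big(\epsilon^{-2}-O(1)\big).
\]
A fixed standoff thus restores the quadratic order of \eqref{eq:rule} as $\epsilon\to0$.
The logarithmic law describes a physical relay only over the ranges at which its bearing accuracy and the vehicle's position accuracy persist.

\section{Conclusion}

The spread certificate of~\cite{super} is sufficient for calibration, but a vehicle that can approach the relay needs far less motion.
In the range-independent noise models considered here, yaw accuracy $\epsilon$ costs order $\log(1/\epsilon)$, and one excursion yields an asymptotically efficient yaw estimate.
Hyperbolic homing attains the optimal leading coefficient for axial Cauchy noise, and the optimal rate up to $O(\sigma^{1/5})$ for small Gaussian noise.
For a fixed Gaussian noise level, the coefficient is only bracketed; its existence as a limit and its exact value remain open.

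\begin{thebibliography}{99}
\bibitem{ident}
Y.~Bagla, ``Trajectory-induced self-calibration for hidden-target localization through an unknown-pose range-bearing relay,'' 2026, arXiv:2608.09464.

\bibitem{super}
Y.~Bagla, ``Excitation-supervised closed-loop self-calibration and target seeking for an unknown-pose range-bearing relay,'' 2026, arXiv:2608.12528.

\bibitem{anchor}
Y.~Bagla, ``Anchor-free hidden-target seeking via certified self-calibration under correlated odometry,'' 2026, arXiv:2609.27905.

\bibitem{hook}
J.~Vander~Hook, P.~Tokekar, and V.~Isler, ``Cautious greedy strategy for bearing-based active localization: Experiments and theoretical analysis,'' in \emph{Proc. IEEE Int. Conf. Robot. Autom.}, 2012, pp. 1787--1792.

\bibitem{horstein}
M.~Horstein, ``Sequential transmission using noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~9, no.~3, pp. 136--143, 1963.

\bibitem{sf}
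O.~Shayevitz and M.~Feder, ``Optimal feedback communication via posterior matching,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, pp. 1186--1222, 2011.

\bibitem{mccullagh}
P.~McCullagh, ``M\"obius transformation and Cauchy parameter estimation,'' \emph{Ann. Statist.}, vol.~24, no.~2, pp. 787--808, 1996.

\bibitem{furstenberg}
H.~Furstenberg, ``Noncommuting random products,'' \emph{Trans. Amer. Math. Soc.}, vol.~108, pp. 377--428, 1963.

\bibitem{verdu}
S.~Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~5, pp. 1019--1030, 1990.

\bibitem{gill}
R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, pp. 59--79, 1995.

\bibitem{mckellips}
A.~McKellips, ``Simple tight bounds on capacity for the peak-limited discrete-time channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2004, p.~348.

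\bibitem{tkb}
A.~Thangaraj, G.~Kramer, and G.~B\"ocherer, ``Capacity bounds for discrete-time, amplitude-constrained, additive white Gaussian noise channels,'' arXiv:1511.08742.

\bibitem{stein}
L.~H.~Y. Chen, L.~Goldstein, and Q.-M. Shao, \emph{Normal Approximation by Stein's Method}. Springer, 2011.

\bibitem{lai}
T.~L. Lai and H.~Robbins, ``Adaptive design and stochastic approximation,'' \emph{Ann. Statist.}, vol.~7, no.~6, pp. 1196--1221, 1979.
\end{thebibliography}

\end{document}
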